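\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\title{Asymptotically Optimal Storage of Order\\ in Programmable Oscillator Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential memory must store both its patterns and the order of their recall. In the architecture of Guo and Pasqualetti, a Kuramoto network holds $M$ patterns and an $M\times M$ routing matrix holds the order. Read as a table of successors, this matrix describes cycles of length at most $M$. We show that the same equations can replay asymptotically all the information that the matrix contains. Let $L$ of the patterns be targets, and allow the others to be visited briefly between targets. The capacity is the largest $\ell$ such that every word of $\ell$ targets can be recalled cyclically and forever from a fixed cue, while every entry of the matrix suffers an arbitrary time-varying error of size $\varepsilon$. For mutually retrievable and recognizable patterns, sufficiently separated timescales, and a sufficiently sharp cue, we prove that the capacity is $(1+o(1))M^2\log(1/\varepsilon)/\log L$ whenever $\log M\ll\log(1/\varepsilon)\ll(M/L)\log L$. When $\varepsilon$ is a suitable fixed negative power of $M$ and $L$ is a suitable fixed fraction of $M$, it is $\Theta(M^2)$. The routing matrices are explicit, the dwell times stay bounded, and no oscillator weight depends on the word.
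\end{abstract}

\section{Introduction}

A melody uses few notes, and a sentence uses few letters. Most of the information in such a sequence lies in its order. The same item occurs many times, and what follows it depends on the position in the sequence. A memory that attaches one successor to each stored pattern cannot represent this, however many patterns it holds.

Guo and Pasqualetti \cite{GP} proposed an architecture that gives the order a layer of its own. A fast Kuramoto network holds $M$ phase-locked patterns. A lagged recognition vector reports which pattern is present, and a replicator equation moves an attention vector according to a routing matrix $K$. The order can be reprogrammed through $K$ alone. Their capacity theorem counts the patterns that the recognition layer can distinguish, and their analysis takes the successor of memory $k$ from the largest entry in row $k$ of $K$. This leaves open how programmable the system is. Which orders can $K$ encode, how long can they be, and does the coupled system keep following them?

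Counting gives a ceiling. If the entries of $K$ are reliable only to within $\varepsilon$, the matrix holds at most $M^2\log_2(1+1/\varepsilon)$ bits. A table of successors uses at most $M\log_2M$ of them. In this paper we show that the ceiling is the right answer in a wide range of precisions. The reason is that the logarithm of the attention integrates the past. The time spent at one memory can therefore be made a linear function of the times spent at earlier ones, and dwell times can carry numbers from one part of $K$ to another.

\subsection*{Main contributions}

Our main result determines the sequence capacity of the routing matrix. We single out $L$ target patterns and ask for the largest length $\ell_{\max}$ at which every word over the targets can be replayed forever, despite errors of size $\varepsilon$ in $K$. The other patterns may be visited between targets. We assume that the stored patterns are mutually retrievable and recognizable, that the timescales are sufficiently separated, and that recall starts from a sharp cue. We prove that
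\[
\ell_{\max}\sim\frac{M^2\log(1/\varepsilon)}{\log L}
\qquad\text{when}\qquad
\log M\ll\log\frac1\varepsilon\ll\frac{M\log L}{L}.
\]
Thus almost every entry of $K$ stores data, at almost its full precision, and the network reads that data back by itself. At a polynomially small tolerance, and with $L$ a small fixed fraction of $M$, the capacity is of order $M^2$ (Theorem~\ref{thm:capacity} and Corollary~\ref{cor:sharp}).

The proof has three parts. First, we reduce the coupled equations, including the gate and the lag, to a linear recursion for the dwell times. Its error terms have a definite sign, and we use that sign to keep the tempo bounded. Second, we turn a single group of memories into a self-correcting table in which each off-diagonal entry holds one real number. Third, we build a decoder from the remaining memories. It extracts the digits of these numbers, and errors in $K$ do not accumulate in it. The resulting guarantee holds for all time, on any connected oscillator graph that meets the assumptions.

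\subsection*{Related work}

Asymmetric Hopfield networks \cite{SK,Kleinfeld} and their recent successors \cite{Chaudhry,Karuvally,Betteti,Betteti2} link each stored pattern to the next. Their capacities, which can be exponential in the number of neurons, count the distinct patterns in such a chain. The capacity of the honeycomb oscillator memory \cite{Ogranovich} also counts patterns. We hold the patterns fixed and measure the information in their order. Repeated items have been handled with delays and higher-order synapses \cite{Guyon}, or with a separate population for each occurrence \cite{VelizCuba}. Heteroclinic designs realize a prescribed graph of transitions \cite{AP}. Here the equations of \cite{GP} are unchanged, and the sequence is much longer than the number of memories.

Our analysis builds on the relation between replicator dynamics and piecewise linear best-response dynamics \cite{GH,HSV}. Replicator systems can simulate Turing machines \cite{AFP}, and Hirota \cite{Hirota} runs a tag system in them from open sets of initial conditions. Those works address reachability and computability for a given payoff matrix. Our question concerns the amount of data that a perturbed matrix can replay indefinitely with bounded dwell times.

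Several ingredients come from the theory of computation. Computing with linear counters, of which the first to reach zero acts next, is the principle of the Waterfall Model \cite{Waterfall}. Packing digits into a real weight and extracting them one at a time is due to work on neural networks such as \cite{SS,BMM}. Discrete-time threshold networks can implement an automaton whose number of states is quadratic in the number of neurons \cite{HH}. We know of no earlier matching bounds for an autonomous routing layer in continuous time with imprecise entries.

\section{Encoding sequences in the routing matrix}\label{sec:setting}

Consider $n$ oscillators on an undirected graph, and let $\delta(\theta)$ be the vector of phase differences along the edges. Memory $k$ consists of a pattern $\delta^k$ and symmetric edge weights $a^k$, for $k=1,\dots,M$. The system of \cite{GP} is
\begin{equation}\label{eq:system}
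\begin{aligned}
\tau_\theta\dot\theta_i&=\sum_{j}\Bigl(\sum_k\alpha_ka^k_{ij}\Bigr)\sin(\theta_j-\theta_i),\\
\tau_r\dot r&=q(\theta)-r,\\
\tau_\alpha\dot\alpha_k&=\beta g\,\alpha_k\bigl((K^\top r)_k-\langle K^\top r,\alpha\rangle\bigr).
\end{aligned}
\end{equation}
The recognition $r$ and the attention $\alpha$ are probability vectors, and $K$ is row-stochastic. The probability vector $q$ has entries proportional to $\exp(-\gamma\|\delta(\theta)-\delta^k\|^2)$, with differences taken modulo $2\pi$. The gate is $g=\exp(-n\operatorname{Var}(\dot\theta)/\delta_g)$. The positive constants $\tau_\theta,\gamma,\delta_g$ are fixed throughout. Let $Q$ be the matrix whose row $k$ is the value of $q$ at pattern $k$.

\begin{assumption}\label{ass}
The graph is connected and all edge weights are positive. Each $\delta^k$ has entries in $(-\pi/2,\pi/2)$ and is an equilibrium under the weights $a^k$. Moreover:
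\begin{enumerate}
\item[(i)] (retrieval) for all $h,k$, pattern $h$ lies in the basin of pattern $k$ under the weights $a^k$;
\item[(ii)] (recognition) $Q_{kk}\ge3/4$ for all $k$.
\end{enumerate}
\end{assumption}

Condition (i) is what the weight-switching theorem of \cite{GP} provides, here required for every pair. Condition (ii) holds for any distinct patterns once $\gamma$ is large. For example, take a honeycomb graph with the weights $a^k_{ij}=1/|\sin\delta^k_{ij}|$ of \cite{GP}. Any number of patterns close enough to the uniformly twisted state of winding number one satisfy (i), since all patterns and weights are then small perturbations of one exponentially stable configuration.

We choose $L\ge2$ memories as \emph{targets} and label them $0,\dots,L-1$. The others are \emph{auxiliary}, and one of these is the cue memory $k_0$. The \emph{cue} with parameter $\eta>0$ is the initial condition with $\theta$ at pattern $k_0$, $r=q(\theta)$, and $\alpha_i=\eta$ for all $i\ne k_0$. The \emph{leader} is the memory with the largest attention, and a \emph{dwell} is an interval during which one memory leads.

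\begin{definition}[Recall and capacity]\label{def:recall}
A row-stochastic matrix $K$ \emph{recalls} a word $w$ over the targets \emph{with tolerance} $\varepsilon$ if the following holds for all sufficiently large $\beta/\tau_\alpha$ and $\tau_r$, and then all sufficiently small $\eta$. Replace $K$ in \eqref{eq:system} by any measurable $K(t)$ with $|K_{ij}(t)-K_{ij}|\le\varepsilon$, and start from the cue. Then the leader changes at isolated times, and the list of leaders, with auxiliary memories deleted, is $www\cdots$.

The \emph{capacity} $\ell_{\max}$ is the largest $\ell$ such that every word of length $\ell$ is recalled with tolerance $\varepsilon$ by some $K$.
\end{definition}

The cue is the same for all words, so only $K$ can carry information about $w$. The parameter range is compatible with the ordering $\tau_\theta<\tau_r<\tau_\alpha$ and the condition $\tau_\alpha/\beta\ll\tau_r$ used in \cite{GP}. The perturbation may represent fabrication error, drift, or a fluctuating admixture of other routing matrices.

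\section{Stability analysis of the closed loop}\label{sec:analysis}

In this section we show that the full system follows a linear rule from one dwell to the next. The proofs are in the Appendix.

\subsection{Fast layer: following the leader}

Write $\dist(\theta,k)$ for the distance from $\theta$ to pattern $k$, modulo a common rotation. The phases reach the leader's pattern provided that little attention is spent elsewhere.

\begin{lemma}[Tracking]\label{lem:fast}
There is $c_0\ge1$, depending only on the patterns, the weights and $\tau_\theta$, with the following property. If $\dist(\theta(0),h)\le1/c_0$ for some $h$ and $\int_0^{t}(1-\alpha_k)\,ds\le1/c_0$, then
\[
\dist(\theta(t),k)\le c_0e^{-t/c_0}+c_0\int_0^te^{-(t-s)/c_0}(1-\alpha_k(s))\,ds .
\]
\end{lemma}

\subsection{Slow layers: attention gaps}

It is convenient to design a \emph{rate matrix} $C$ in place of $K$. Let $C$ have zero diagonal and entries of modulus at most $W$, where $W\ge1$, and put
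\begin{equation}\label{eq:K}
K=\frac{\one\one^\top}{M}-\frac{1}{8MW}\,Q^{-1}C\Bigl(I-\frac{\one\one^\top}{M}\Bigr).
\end{equation}
Assumption~\ref{ass}(ii) gives $\|Q^{-1}\|_\infty\le2$. Hence $K$ is row-stochastic, with entries at least $1/(2M)$.

From now on, time is measured in units of $\tau_r$ unless stated otherwise. While $k$ leads, the \emph{gap} of memory $i$ is
\[
G_i=\hat\beta^{-1}\log\frac{\alpha_k}{\alpha_i},\qquad \hat\beta=\frac{\beta\tau_r}{8MW\tau_\alpha}.
\]
Let $\hat r=Q^{-\top}r$, and let $\pm x$ denote a quantity of modulus at most $x$. Fix $0<c\le1/100$, and suppose that the perturbation of $K$ is at most $c/(160MW)$ in each entry. Since $K^\top r=(QK)^\top\hat r$, the equations \eqref{eq:system} give
\begin{equation}\label{eq:gap}
\dot G_i=g\Bigl(\sum_l\hat r_l\,(C_{li}-C_{lk})\pm\frac c{10}\Bigr),
\qquad
\dot{\hat r}=Q^{-\top}q(\theta)-\hat r .
\end{equation}
Once the phases and the recognition have settled at memory $k$, we have $g\approx1$ and $\hat r\approx e_k$, the $k$th basis vector. Each gap then changes at the rate $C_{ki}$, and the first gap to reach zero names the next leader. The order therefore depends on the accumulated gaps as well as on row $k$.

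\subsection{Combined behavior: dwell times}

Suppose that $k$ has just taken the lead from $h$. For the first dwell, put $h=k=k_0$. We correct the gaps at this moment for the recognition lag by defining the \emph{ledger}
\[
D_i=G_i+C_{hi}-C_{hk},\qquad\text{so that }D_k=0 .
\]

\begin{definition}[Admissible step]\label{def:adm}
The step from $k$ to $j$ is \emph{admissible} if $C_{kj}=-1$, $D_j\ge20W$, and every $i\notin\{k,j\}$ is
\begin{enumerate}
\item[(i)] \emph{rising}: $h\ne k$, $C_{hi}\ge0$ and $C_{ki}\ge c$; or
\item[(ii)] \emph{distant}: $\min(D_i,\ D_i+D_jC_{ki})\ge20W(1+cD_j)$.
\end{enumerate}
\end{definition}

A rising memory falls further behind throughout the dwell. A distant memory is too far behind to catch up before $j$ does.

\begin{proposition}[Dwell times]\label{prop:dwell}
Let $\beta/\tau_\alpha$ and $\tau_r$ exceed thresholds that depend only on $M$, $W$, $c$, the patterns, the weights, and $\tau_\theta,\gamma,\delta_g$. Start from a cue, and suppose that all steps up to and including the step from $k$ to $j$ are admissible. Then $k$ is the unique leader for a time $T\ge10W$, after which $j$ alone catches up with it. The next ledger is
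\begin{equation}\label{eq:ledger}
D_i'=D_i+T\,C_{ki}+E_i,\qquad |E_i-1|\le\tfrac12+cT .
\end{equation}
In the original time units, the integral of $\dist(\theta,k)$ over the dwell is at most $2c_0^2$.
\end{proposition}

Since $D'_j=0$, the dwell time is $T=D_j+E_j$. Apart from the term $cT$, every error in \eqref{eq:ledger} is positive, because the lag makes each new leader overshoot. This bias will sustain a clock.

\section{A routing program for arbitrary words}\label{sec:program}

We first describe a class of programs that a routing matrix can execute, and then write a program that recites a given word. Throughout, $O^*(x)$ denotes a quantity of modulus at most $M^{A'}x$ for some absolute constant $A'$, and $\kappa=1/(400M^4)$.

\subsection{Programs and their execution}

A \emph{program} is a list of at least two instructions that is executed repeatedly. One pass is a \emph{round}. It acts on real variables and on disjoint sets of memories called \emph{banks}. Each variable is assigned once per round, and each bank is called once per round. Every bank memory $i$ carries a real number $\rho_i$, its \emph{residual}. There are two kinds of instruction.

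A \emph{call} to a bank has a list $y$ of input variables and an affine score $\sigma_i(y)$ for each memory $i$ of the bank. It computes a winner $i^*$, a reading $m$ and a duration $T$, and updates the residuals of the bank:
\begin{equation}\label{eq:call}
\begin{gathered}
i^*=\arg\min_i\bigl(\sigma_i(y)+\rho_i\bigr),\qquad m=\sigma_{i^*}(y)+\rho_{i^*},\qquad T=T_0-\mu_0m,\\
\rho_i\leftarrow\rho_i+\kappa\bigl(\xi_{i^*i}\,T-f_i\bigr).
\end{gathered}
\end{equation}
Here $T_0$ is an affine function of the variables, and $\mu_0\ge0$, $f_i$ and $\xi_{i'i}$ are constants with $\xi_{ii}=1$ and $|\xi_{i'i}|\le1$.

An \emph{assignment} sets a variable to an affine function of the latest values of other variables. It may add a term $v_{i^*}T$, where $i^*$ and $T$ come from a call earlier in the round and the $v_i$ are constants.

Residuals cannot be left out. The gap of a memory that loses a competition is not reset, so it integrates every error in $K$. The dependence of $T$ on $m$ is the feedback that will remove these errors.

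An \emph{execution with error} $\vartheta$ is a run in which the initial values, and each computed value of a variable, of $m$, of $T$ and of a residual, may be perturbed by at most $\vartheta$. Given a bound $Y$, the execution is \emph{regular} if at all times the variables lie in $[-Y,Y]$, the residuals lie in $[-1,1]$, the durations lie in $[1/4,2]$, and each winner's value of $\sigma_i+\rho_i$ is below all others in its bank by at least $1/(2M)$.

\begin{lemma}[Execution]\label{lem:exec}
For every $A_1$ there is $A_2$ with the following property. Consider a program with $R$ instructions and $N$ call inputs in total, whose coefficients and bound $Y$ are at most $M^{A_1}$ in modulus. Suppose that at least $16(R+N)$ auxiliary memories, including $k_0$, lie outside its banks. Let $0<\vartheta\le1$, and suppose that every execution with error $\vartheta$ is regular.

Then there is a matrix $K$ of the form \eqref{eq:K} such that, in the parameter range of Definition~\ref{def:recall} and under every perturbation of size $\vartheta M^{-A_2}$, the following hold.
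\begin{enumerate}
\item[(i)] All steps are admissible. The bank memories that lead are, in order, the winners in some execution with error $\vartheta$. All other leaders are auxiliary.
\item[(ii)] After a transient, every dwell lasts at most $M^{A_2}/\vartheta$.
\item[(iii)] One bank, chosen in advance, holds the lead for a fraction at least $1-1/M$ of every round.
\end{enumerate}
The thresholds on $\beta/\tau_\alpha$, $\tau_r$ and $\eta$ depend on the program only through $A_1$ and $\vartheta$.
\end{lemma}

The proof, in the Appendix, arranges the memories in a ring and represents each variable by a dwell time, measured in units of a common clock.

\subsection{Writing a word into one bank}

Fix integers $J\ge1$ and $P\ge3$ with $\gcd(J,P(P-1))=1$. Let $w$ be a word of length $\ell=JP(P-1)$, extended periodically to $(w_t)_{t\in\mathbb Z}$. Define $i_t\in\{1,\dots,P\}$ and $j_t\in\{1,\dots,J\}$ by $i_t\equiv t\pmod P$ and $j_t\equiv t\pmod J$. Define the \emph{marks} by $p_t=1$ if $P-1$ divides $t$, and $p_t=0$ otherwise.

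By the Chinese remainder theorem there is a unique array of digits $d_{t,j}\in\{0,\dots,L-1\}$, for $0\le j\le J$, that has period $P(P-1)$ in $t$ and satisfies
\[
d_{t,0}=p_{t+1},\qquad d_{t,j_t}=w_t .
\]
We pack these digits in a base slightly larger than $L$:
\[
B=L\Bigl(1+\frac1J\Bigr),\qquad x_{t,j}=\sum_{s=j}^Jd_{t,s}B^{j-s}.
\]
Since $(L-1)/(B-1)\le L/B$, we have
\begin{equation}\label{eq:digits}
0\le x_{t,j}-d_{t,j}\le\frac J{J+1},\qquad x_{t,j+1}=B(x_{t,j}-d_{t,j}),\qquad B^J\le3L^J .
\end{equation}
The numbers $x_{t,0}\in[0,2)$ will appear as small changes in the durations of a bank of $P$ memories. Set
\[
\nu=\frac1{4P^2},\qquad \bar T_t=1+\frac{p_t-p_{t-1}}2+\nu x_{t,0}.
\]

\begin{lemma}[Storage]\label{lem:store}
There are numbers $\xi_{i'i}$, for $i'\ne i$ in $\{1,\dots,P\}$, with $\sum_{i'\ne i}|\xi_{i'i}|\le1/2$ for every $i$, such that
\begin{equation}\label{eq:store}
\bar T_t=1+\frac{p_t-p_{t-P}}2-\sum_{s=1}^{P-1}\xi_{i_{t-s}i_t}\bar T_{t-s}\qquad\text{for all }t .
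\end{equation}
\end{lemma}

\begin{proof}
Since $p_{t-P}=p_{t-1}$, we must solve $\sum_s\bar T_{t-s}\,\xi_{i_{t-s}i_t}=-\nu x_{t,0}$. Fix $i$. The $P-1$ values of $t$ modulo $P(P-1)$ with $i_t=i$ give a square system for the $P-1$ unknowns $\xi_{i'i}$. These values of $t$ are distinct modulo $P-1$.

If we drop the terms in $\nu$, the matrix $(\bar T_{t-s})_{t,s}$ is therefore circulant, up to the order of its rows. Its eigenvalues are $P-1$ and $(1-\omega)/2$, where $\omega\ne1$ ranges over the $(P-1)$th roots of unity. Its singular values are thus at least $\sin(\pi/(P-1))\ge2/P$. The dropped terms have operator norm at most $2\nu P\le1/P$, so the true matrix has an inverse of norm at most $P$. The right-hand side has Euclidean norm at most $2\nu\sqrt P$. The solution therefore has $\ell^1$ norm at most $2\nu P^2=1/2$.
\end{proof}

The same $P$ memories serve as the rows and the columns of the table, and there is one stored number for each off-diagonal entry. This is what gives the constant $1$ in the capacity.

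\subsection{Reading the word back}

The program uses a \emph{storage bank} $\{1,\dots,P\}$, with the coefficients $\xi$ of Lemma~\ref{lem:store} and $f_i=1/P$. Its other banks are called \emph{selectors}. Each selector has $\xi_{i'i}=0$ for $i'\ne i$ and the duration rule $T=1-\mu m$, where $\mu$ is small. One round consists of the following steps, in which $T$ always refers to the most recent call.

\begin{enumerate}
\item Call the storage bank with scores $i^2z_0-2iz_1+z_2$ and rule $T=1+p/2-m/\kappa$.
\item Set $(z_0,z_1,z_2):=(1,i^+,(i^+)^2)\,T$, where $i^+$ follows the winner cyclically.
\item Set $x_0:=\nu^{-1}\bigl(T-1-(p-p^-)/2\bigr)$, and then $p^-:=p$.
\item For $j=0,\dots,J$, call a selector with one memory for each digit $d$. Its scores are $(d+\chi)^2-2(d+\chi)x_j$, where $\chi=J/(2J+2)$. If $d$ wins, set $d_j:=dT$. If $j<J$, set $x_{j+1}:=B(x_j-d_j)$.
\item Set $p:=d_0$.
\item Call a selector with one memory for each pair $(j,d)$, where $1\le j\le J$. Its scores are $2L^2(j^2-2j\varphi)+d^2-2d\,d_j$. If $(j,d)$ wins, set $o:=dT$ and $\varphi:=j^+T$, where $j^+$ follows $j$ cyclically.
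\item Call the selector whose memories are the targets $d$, with scores $d^2-2d\,o$.
\end{enumerate}

In the \emph{intended run}, the storage bank has winner $i_t$ and duration $\bar T_t$ in round $t$, and all selectors have duration $1$. The round starts with $p=p_t$, $p^-=p_{t-1}$ and $\varphi=j_t$. It computes $x_j=x_{t,j}$, $d_j=d_{t,j}$ and $o=w_t$. By \eqref{eq:digits} and completion of the square, the selectors in steps 4, 6 and 7 have the winners $d_{t,j}$, $(j_t,w_t)$ and $w_t$. Each winning score is below its competitors by at least $1/(J+1)$. The intended run has period $\ell$.

We delete from each selector the memories that never win in this run. For a remaining memory $i$, let $I_t$ equal $1$ if $i$ wins in round $t$ and $0$ otherwise. Let $\bar\sigma_t$ be the intended score of the winner, and set
\[
f_i=\frac1\ell\sum_{t=0}^{\ell-1}I_t\,(1-\mu\bar\sigma_t).
\]
The variables start at their intended values, and the selector residuals start at $0$. A storage memory $i$, whose last intended win before round $0$ is in round $t'<0$, starts with
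\begin{equation}\label{eq:init}
\rho_i=\kappa\Bigl(1+\frac{p_{t'}}2-\frac{|t'|}P+\sum_{t'<t<0}\xi_{i_ti}\bar T_t\Bigr).
\end{equation}

\begin{proposition}[Correctness]\label{prop:correct}
Assume $M\ge\max(P,J+1,L)$. There is an absolute constant $A_3$ such that, for $\mu=L^{-J}M^{-A_3}$ and $\vartheta=\mu M^{-A_3}$, every execution with error $\vartheta$ has the intended winners and is regular, with $Y=O^*(1)$.
\end{proposition}

\begin{proof}
Let $Y$ exceed all intended values in modulus by $1$. We use induction on the executed instructions, assuming the claims for all earlier ones. The exponents hidden in $O^*$ do not depend on $A_3$, which we choose last.

\emph{Selector durations.} Scores are $O^*(1)$ and residuals are at most $1$, so each selector has $T=1+O^*(\mu)$. The variables $d_j$, $p$, $p^-$, $\varphi$ and $o$ are recomputed in every round from winners and such durations. They therefore differ from their intended values by $O^*(\mu)$.

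\emph{The storage bank.} Write $T_t$ for its actual duration and $\tilde p_t$ for the actual value of $p$. For $t<0$, put $T_t=\bar T_t$ and $\tilde p_t=p_t$. By step 2, the score of $i$ in round $t$ is $T_{t-1}(i-i_t)^2+O^*(\vartheta)$. The winner thus has score $O^*(\vartheta)$, and the rule in step 1 gives
\[
\rho_{i_t}+\kappa T_t=\kappa(1+\tilde p_t/2)+O^*(\vartheta).
\]
A win therefore erases the old residual, including its accumulated error. Until the next win, $P$ rounds later, the residual receives $P$ drift terms $-\kappa/P$ and one term $\kappa\xi T$ from each other winner. The initial values \eqref{eq:init} have the same form. Hence all storage residuals are at most $4\kappa$ in modulus, and $i_t$ wins with margin at least $1/5$. Substitution into step 1 gives
\[
T_t=1+\frac{\tilde p_t-\tilde p_{t-P}}2-\sum_{s=1}^{P-1}\xi_{i_{t-s}i_t}T_{t-s}+O^*(\vartheta).
\]
Subtracting \eqref{eq:store} yields
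\[
|T_t-\bar T_t|\le\tfrac12\max_{s<t}|T_s-\bar T_s|+O^*(\mu).
\]
Thus $T_t=\bar T_t+O^*(\mu)$, uniformly in $t$.

\emph{The digits.} Step 3 now gives $x_0=x_{t,0}+O^*(\mu)$. Each stage of step 4 multiplies the error by $B$ and adds $O^*(\mu)$. By \eqref{eq:digits}, every $x_j$ has error $O^*(L^J\mu)$. This error does not pass to $x_0$ in the next round. For large $A_3$, every selector score is within $1/(100M)$ of its intended value.

\emph{Selector residuals.} Fix a selector memory $i$, and put
\[
S_t=\kappa\sum_{s=0}^{t-1}\bigl(I_s(1-\mu\bar\sigma_s)-f_i\bigr).
\]
By the choice of $f_i$, this sequence has period $\ell\le M^3$, so $|S_t|\le2\kappa\ell\le1/(200M)$. Let $\zeta_t$ be the error in the winner's score. By \eqref{eq:call}, the difference $Z_t$ between the residual of $i$ and $S_t$ satisfies
\[
Z_{t+1}=(1-\kappa\mu I_t)Z_t-\kappa\mu I_t(\zeta_t+S_t)+O^*(\vartheta).
\]
The terms $\zeta_t+S_t$ enter with nonnegative weights of total at most $1$. A factor $1-\kappa\mu$ occurs at least once in every $\ell$ rounds, so the error terms contribute at most $O^*(\vartheta)\,\ell/(\kappa\mu)$. For large $A_3$ this is at most $1/(100M)$. Altogether $|\rho_i|\le1/(25M)$.

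The intended margin is at least $1/M$. After the score errors and residuals are subtracted, it is still at least $1/(2M)$. The estimates above also keep all variables and durations in their ranges, which completes the induction.
\end{proof}

\section{Sequence capacity of the routing matrix}\label{sec:capacity}

We now combine the program with the analysis of the closed loop.

\begin{theorem}[Recall of arbitrary words]\label{thm:recall}
There is an absolute integer constant $A$ such that the following holds under Assumption~\ref{ass}. Let $L\ge2$, $J\ge1$ and $P\ge3$ satisfy
\[
\gcd(J,P(P-1))=1,\qquad M\ge P+AJL .
\]
Then every word of length $JP(P-1)$ is recalled with tolerance $\varepsilon_0=L^{-J}M^{-A}$ by a positive row-stochastic matrix. The thresholds on $\beta/\tau_\alpha$, $\tau_r$ and $\eta$ are the same for all these words. In the original time units, every perturbed solution has the following properties.
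\begin{enumerate}
\item[(i)] Every dwell lasts at least $\tau_r$. After a transient, it lasts at most $\tau_r/\varepsilon_0$.
\item[(ii)] After the first dwell, targets lead for a fraction at least $1-1/M$ of each repetition of the word.
\item[(iii)] Over each dwell, the integral of the distance from the phases to the leader's pattern is at most $2c_0^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The program has $O(J)$ instructions and call inputs, and its coefficients are $O^*(1)$. Its selectors, together with all targets, account for at most $(2J+2)L$ memories. So $P+AJL$ memories suffice for Lemma~\ref{lem:exec} when $A$ is large. Apply that lemma with $\vartheta=L^{-J}M^{-2A_3}$, choosing the target bank in its part (iii). By Proposition~\ref{prop:correct}, the target that leads in round $t$ is $w_t$. Taking $A\ge A_2+2A_3$ gives the tolerance and the upper bound in (i). The lower bound in (i), and (iii), follow from Proposition~\ref{prop:dwell}.
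\end{proof}

Properties (i) and (iii) show that the oscillators themselves display the word. Their mean distance from the leader's pattern during a dwell is at most $2c_0^2/\tau_r$.

\begin{theorem}[Capacity]\label{thm:capacity}
Under Assumption~\ref{ass}, for every $\varepsilon>0$,
\[
\ell_{\max}\le\frac{M^2\log(1+1/\varepsilon)}{\log L}.
\]
If $J$ is an odd positive integer with $L^JM^A\le1/\varepsilon$ and $(A+1)JL\le M-2$, then
\[
\ell_{\max}\ge J\bigl(M-(A+1)JL\bigr)^2 .
\]
\end{theorem}

\begin{proof}
Divide $[0,1]^{M\times M}$ into at most $(1+1/\varepsilon)^{M^2}$ cubes of side at most $\varepsilon$. Suppose that $K$ and $K'$ lie in one cube and recall words $w$ and $w'$ of length $\ell$ with tolerance $\varepsilon$. Choose time constants and a cue that work for both. The constant matrix $K'$ is an allowed perturbation of $K$, so the same solution recalls both words, and $w=w'$. Hence $L^{\ell_{\max}}\le(1+1/\varepsilon)^{M^2}$.

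For the lower bound, let $P$ be the largest integer with $P\le M-AJL$ and $P\equiv2\pmod J$. Then $P(P-1)\equiv2\pmod J$ is coprime to $J$, and $P-1\ge M-(A+1)JL\ge2$. Theorem~\ref{thm:recall} applies.
\end{proof}

\begin{corollary}[Asymptotic capacity]\label{cor:sharp}
Let $M\to\infty$, with Assumption~\ref{ass} holding for each $M$.
\begin{enumerate}
\item[(i)] If $\log M=o(\log(1/\varepsilon))$ and $L\log(1/\varepsilon)=o(M\log L)$, then
\[
\ell_{\max}=(1+o(1))\,\frac{M^2\log(1/\varepsilon)}{\log L}.
\]
\item[(ii)] If $\varepsilon=M^{-A-1}$ and $L=\lfloor M/(2A+2)\rfloor$, then $M^2/4\le\ell_{\max}\le(A+2)M^2$ for large $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take the largest odd $J$ with $L^JM^A\le1/\varepsilon$. Since $\log L\le\log M$, we have $J\sim\log(1/\varepsilon)/\log L$, and so $JL=o(M)$. The two bounds of Theorem~\ref{thm:capacity} then agree to first order. For (ii), take $J=1$.
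\end{proof}

For example, with two targets and $\sqrt M$ reliable bits per entry, the network replays arbitrary binary words of length $(1+o(1))M^{5/2}$. In case (ii), the tolerance and the eventual dwell times in units of $\tau_r$ are both polynomial in $M$.

\section{Discussion and future work}

Under the assumptions of Section~\ref{sec:setting}, the routing matrix is an asymptotically lossless store for order in the range of Corollary~\ref{cor:sharp}(i). Nothing has been added to the architecture. The integration performed by the replicator equation supplies the working memory, and the recognition lag sustains the clock. The matrix is computed from the word and from $Q$ by explicit formulas and $P$ linear systems.

The result has several limits. The exponent $A$ is large and has not been optimized, and we report no simulations. The constant $1$ is proved only for tolerances smaller than every power of $M$, where our dwell times are correspondingly long. The required separation of timescales depends on $M$ and $\varepsilon$. Recall starts from the cue, and we do not claim it from an arbitrary state. Finally, the perturbations act on $K$. Additive noise in $\alpha$ is not covered, and it would overwrite the very small attention values in which the gaps are stored.

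These limits suggest three questions. The first is how the capacity changes when a mutation term bounds the attention from below. The second is how much of it survives when no auxiliary visits are allowed, or when $K$ must have zero diagonal, which our matrices do not. The third is whether a local learning rule can reach a comparable capacity, for instance by solving the linear systems of Lemma~\ref{lem:store} while the word is presented.

\begin{thebibliography}{99}
\bibitem{GP} T.~Guo and F.~Pasqualetti. Programmable sequential memory in coupled oscillator networks. arXiv:2607.18439, 2026.
\bibitem{SK} H.~Sompolinsky and I.~Kanter. Temporal association in asymmetric neural networks. \emph{Physical Review Letters}, 57:2861, 1986.
\bibitem{Kleinfeld} D.~Kleinfeld. Sequential state generation by model neural networks. \emph{Proceedings of the National Academy of Sciences}, 83:9469--9473, 1986.
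\bibitem{Chaudhry} H.~T. Chaudhry, J.~A. Zavatone-Veth, D.~Krotov, and C.~Pehlevan. Long sequence Hopfield memory. In \emph{NeurIPS}, 2023.
\bibitem{Karuvally} A.~Karuvally, P.~Lertsaroj, T.~Sejnowski, and H.~Siegelmann. Exponential dynamic energy network for high capacity sequence memory. In \emph{NeurIPS}, 2025.
\bibitem{Betteti} S.~Betteti, G.~Baggio, and S.~Zampieri. A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201, 2026.
\bibitem{Betteti2} S.~Betteti, M.~Martin, M.~G. Pedersen, S.~Zampieri, and G.~Baggio. Memory flows: geometry and dynamics of sequential retrieval in input-driven Hopfield networks. arXiv:2611.09995, 2026.
\bibitem{Ogranovich} A.~Ogranovich, T.~Guo, A.~R. Venkatakrishnan, M.~Shapiro, F.~Bullo, and F.~Pasqualetti. Oscillator-based associative memory with exponential capacity: theory, algorithms, and hardware implementation. arXiv:2604.01469, 2026.
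\bibitem{Guyon} I.~Guyon, L.~Personnaz, J.-P. Nadal, and G.~Dreyfus. Storage and retrieval of complex sequences in neural networks. \emph{Physical Review A}, 38:6365, 1988.
\bibitem{VelizCuba} A.~Veliz-Cuba, H.~Z. Shouval, K.~Josi\'c, and Z.~P. Kilpatrick. Networks that learn the precise timing of event sequences. \emph{Journal of Computational Neuroscience}, 39:235--254, 2015.
\bibitem{AP} P.~Ashwin and C.~Postlethwaite. On designing heteroclinic networks from graphs. \emph{Physica D}, 265:26--39, 2013.
\bibitem{GH} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11:279--303, 1995.
\bibitem{HSV} J.~Hofbauer, S.~Sorin, and Y.~Viossat. Time average replicator and best-reply dynamics. \emph{Mathematics of Operations Research}, 34:263--269, 2009.
\bibitem{AFP} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
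\bibitem{Hirota} D.~Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{Waterfall} ais523. The Waterfall Model. Esolang wiki, 2018.
\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag. Analog computation via neural networks. \emph{Theoretical Computer Science}, 131:331--360, 1994.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173, 1998.
\bibitem{HH} B.~G. Horne and D.~R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. \emph{Neural Networks}, 9:243--252, 1996.
\end{thebibliography}

\appendix

\subsection*{Proof of Lemma~\ref{lem:fast}}

\begin{proof}
The phase vector field differs from the one with weights $a^k$ by at most $c'(1-\alpha_k)$, for a constant $c'$. At pattern $k$, the Jacobian of the latter is a negative multiple of the Laplacian with the positive weights $a^k_{ij}\cos\delta^k_{ij}$. It is negative definite modulo rotation. Hence there are $\varrho,c''>0$ such that
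\[
\frac d{dt}\dist(\theta,k)\le-c''\dist(\theta,k)+c'(1-\alpha_k)
\qquad\text{whenever }\dist(\theta,k)\le3\varrho .
\]
By Assumption~\ref{ass}(i), there is a common time $t_1$ at which the solutions with weights $a^k$ that start from the $M$ patterns are all within $\varrho$ of pattern $k$. For large $c_0$, Gronwall's inequality puts the actual solution within $2\varrho$ at time $t_1$. The displayed inequality then keeps it within $3\varrho$, and integration gives the claim for $t\ge t_1$. For $t\le t_1$ the claim holds after enlarging $c_0$, because the phase space is bounded.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:dwell}}

\begin{proof}
Let the dwell start at time $0$. We prove by induction that at this time
\begin{equation}\label{eq:entry}
\dist(\theta,h)\le1/c_0,\qquad\|\hat r-e_h\|_1\le\frac1{100W},\qquad G_i\ge0\ \text{ for all }i .
\end{equation}
This holds at the cue. Let $t_*$ be the first time at which $G_j=0$ or the quantity $\mathcal I(t)=\tau_r\int_0^t(1-\alpha_k)\,ds$ reaches $1/(2c_0^2)$. All estimates below are on $[0,t_*]$.

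\emph{Step 1: the gaps.} By Lemma~\ref{lem:fast}, $\int\dist(\theta,k)\,dt\le2c_0^2/\tau_r$. The map $q$ is Lipschitz. The velocities $\dot\theta$ in the original time units are bounded, and are at most a constant times $\dist(\theta,k)+1-\alpha_k$. Hence there are constants $g_0>0$ and $c_1$, independent of $\tau_r$, $\tau_\alpha$ and $\beta$, with
\[
g\ge g_0,\qquad\int(1-g)\,dt\le\frac{c_1}{\tau_r},\qquad\int\|Q^{-\top}q-e_k\|_1\,dt\le\frac{c_1}{\tau_r}.
\]
In particular,
\begin{equation}\label{eq:rhat}
\bigl\|\hat r(t)-e^{-t}\hat r(0)-(1-e^{-t})e_k\bigr\|_1\le c_1/\tau_r .
\end{equation}
For large $\tau_r$, equation \eqref{eq:gap} becomes
\begin{equation}\label{eq:slope}
\dot G_i=g\Bigl(e^{-t}\bigl(C_{hi}-C_{hk}\pm\tfrac1{50}\bigr)+(1-e^{-t})C_{ki}\pm\tfrac c5\Bigr).
\end{equation}
The bracket is bounded by $4W$, so replacing $g$ by $1$ changes its integral by at most $1/50$ when $\tau_r$ is large. Therefore
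\begin{equation}\label{eq:position}
G_i(t)=D_i+(t-1)C_{ki}\pm\bigl(3We^{-t}+\tfrac{ct}5+\tfrac1{25}\bigr).
\end{equation}
For $i=j$, the right-hand side is positive for $t\le10W$ and negative at $t=(1+c)D_j+2$. Thus $t_*\le(1+c)D_j+2$.

\emph{Step 2: lower bounds.} If $i$ is rising, then $C_{hk}=-1$, and \eqref{eq:slope} gives $G_i(t)\ge g_0ct/2$.

If $i$ is distant, then \eqref{eq:position} and the bound on $t_*$ give $G_i(t)\ge15W(1+cD_j)\ge ct$.

For $i=j$ and $t\le4W$, equation \eqref{eq:position} gives $G_j(t)\ge t$. For $t\ge4W$, equation \eqref{eq:slope} gives $\dot G_j\le-g_0/2$, so $G_j(t)\ge g_0(t_*-t)/2$.

In all cases, $G_i(t)\ge\frac12g_0c\min(t,t_*-t)$ for $i\ne k$. Since $1-\alpha_k\le\sum_{i\ne k}e^{-\hat\beta G_i}$,
\[
\mathcal I(t_*)\le\frac{4M\tau_r}{\hat\beta g_0c}=\frac{32M^2W}{g_0c}\cdot\frac{\tau_\alpha}\beta .
\]
For large $\beta/\tau_\alpha$ this is less than $1/(2c_0^2)$. Hence $G_j(t_*)=0$, and $T=t_*\ge10W$. The other gaps of memories $i\ne k$ are positive on $(0,T]$.

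\emph{Step 3: the next dwell.} At time $T$ we have $\alpha_j=\alpha_k$, so the gaps relative to $j$ equal those relative to $k$. Thus $D_i'=G_i(T)+C_{ki}+1$, and \eqref{eq:position} gives \eqref{eq:ledger}. Lemma~\ref{lem:fast} gives $\dist(\theta,k)\le c_0e^{-T\tau_r/c_0}+1/(2c_0)\le1/c_0$ for large $\tau_r$. Finally, \eqref{eq:rhat} gives $\|\hat r-e_k\|_1\le3e^{-10W}+c_1/\tau_r\le1/(100W)$. This is \eqref{eq:entry} for the next dwell.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:exec}}

\begin{proof}
In this proof the exponents hidden in $O^*$ depend only on $A_1$. Put $\lambda=\vartheta M^{-A_4}$ and $c=\lambda M^{-A_4}$, where $A_4$ is chosen last and is large compared with these exponents. We may assume $Y\ge1$.

\emph{Step 1: the ring.} Replace each variable $y$ by $y+2Y$, so that all variables are at least $1$. This changes only constant terms. Add the constant $1$ to the inputs of each call, so that its scores are linear, $\sigma_i=\sum_s\sigma_{is}y_s$. Choose $H=O^*(1)$ larger than $10(1+\sum_s|\sigma_{is}y_s|)$ for all scores and all allowed inputs.

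Surround each call by additional assignments. Before it, place a copy of each input. After it, place a copy of $H+m$, a copy of $T$, and a second copy of each input, in this order.

Give each assignment three consecutive positions: a \emph{body} and two \emph{ticks}. Give each call four: a \emph{probe}, a body, and two ticks. The body of a call is its bank, and every other position is one auxiliary memory. This uses fewer than $16(R+N)$ memories outside the banks, and we leave $k_0$ unused. Arrange the positions in a ring, and set $C_{kj}=-1$ whenever $j$ belongs to the position after that of $k$.

The first tick of the last instruction is the \emph{master}. A round starts when the master takes the lead, and $u_t$ is its dwell time in round $t$. In units of $u_t$, ticks will last $1$, the body of an assignment will last its value, a probe will last $H+m$, and a bank will lead for its duration $T$.

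\emph{Step 2: the rates.} The ledger entry of a memory vanishes whenever it takes the lead. Suppose that $j$ is alone in its position. By \eqref{eq:ledger}, the dwell at the preceding position then equals $\sum_lC_{lj}T_l$, up to the errors $E_j$. The sum runs over the latest dwells $T_l$ at all positions except these two. Thus column $j$ sets the dwell time of the position before $j$. We choose the columns as follows.
\begin{enumerate}
\item[(a)] The column after each tick other than the master has the entry $1$ in the master's row. The column after the master has the entry $1-\lambda$ in the row of one tick of another instruction.
\item[(b)] The column of a first tick implements the affine rule of the preceding body. It has the coefficients of the rule in the rows of the bodies and the probe to which the rule refers. A term $v_{i^*}T$ gives the entry $v_i$ in the row of bank memory $i$. The column also has a large entry $H'$ in the row of the following tick. In the row of the last tick before the body, it has the constant term of the rule minus $H'$.
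\item[(c)] The column of a bank memory $i$ has the following entries in the rows belonging to its call: $\sigma_{is}$ for the first copy of input $s$; $\kappa(\xi_{i'i}-1)$ for each other memory $i'$ of the bank; $1$ for the copy of $H+m$; $\kappa$ for the copy of $T$; and $-\sigma_{is}$ for the second copy of input $s$. The second copy of the constant input has the additional term $-\kappa f_i$.
\item[(d)] The columns of memories outside the ring, including $k_0$, have all off-diagonal entries $1$.
\end{enumerate}
All other entries are zero. For the bank chosen in part (iii), multiply its duration rule by $\Lambda$, and divide the entries that (b) and (c) place in its rows by $\Lambda$. This makes its dwells $\Lambda$ times longer and changes nothing else. Take $\Lambda=O^*(1)$ so large that its dwell is at least $2M$ times the rest of a round. Then take $H'=O^*(1)$ larger than ten times the sum of the moduli of the terms in any rule.

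We next define the ledger $D^*$ with which round $0$ should start, for $u=1$. For a bank memory, $D^*_i=H+\rho_i$. For another memory $j$ of the ring, $D_j^*=\sum_lC_{lj}T_l$, summed over the positions after $j$ and before the master. Here ticks have $T_l=1$ and variables have their initial values; no other rows contribute. The master has $D^*=0$, and memories outside the ring have $D^*=1$. Raise every entry except the master's to at least $\lambda/10$.

Finally, raise every off-diagonal entry of $C$ that lies in $[0,c)$ to $c$. Then replace row $k_0$ by $C_{k_0i}=D_i^*-1$ for $i\ne k_0$. All entries are bounded by some $W=O^*(1)$. Define $K$ by \eqref{eq:K}. Proposition~\ref{prop:dwell} allows perturbations of size $c/(160MW)$, which is at least $\vartheta M^{-A_2}$ for large $A_2$.

\emph{Step 3: the cue.} At the cue, all gaps of memories $i\ne k_0$ equal a number $\Delta$, which tends to infinity as $\eta\to0$. Take $\Delta\ge1/c$. The ledger is $D_i=\Delta-1+D_i^*$, and for the master $j$ we have $D_i+D_jC_{k_0i}=\Delta D_i^*$. All other memories are therefore distant, and the step to the master is admissible. By \eqref{eq:ledger}, the next ledger is $\Delta(D_i^*+O^*(c))$ for $i\ne k_0$. In the step that leaves the master, $k_0$ is rising and all other competitors are distant, since the master's row has no negative entry except its $-1$. In particular $u_0\ge1/(4\lambda)$.

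\emph{Step 4: the clock.} We continue by induction. Suppose that all steps so far have been admissible and have followed the ring, with dwell times $O^*(u_t)$, and that the clock has stayed at least $1/(4\lambda)$. Each step adds to each ledger entry an error in $[\frac12,\frac32]$, plus $O^*(cu_t)$. The last term includes the raising of entries to $c$. A round has at most $M$ steps. Applying (a) twice gives
\[
(1-2\lambda)u_t+\tfrac12\le u_{t+1}\le(1-\lambda/2)u_t+3M .
\]
This also holds for $t=0$, where the raised entries of $D^*$ contribute a relative error of at most $\lambda/10$. Hence $u_{t+1}\ge1/(4\lambda)$ and $u_{t+1}/u_t=1+O^*(\lambda)$. If the induction continues forever, then $u_t\le7M/\lambda$ eventually.

\emph{Step 5: the instructions.} Divide all dwell times and ledger entries by $u_t$. The errors accumulated in one round are then $O^*(\lambda)$, and so is the effect of changing from $u_t$ to $u_{t+1}$. Every tick lasts $1+O^*(\lambda)$. By (b), every body obeys its rule up to $O^*(\lambda)$.

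Outside its call, write the normalized ledger entry of a bank memory as $H+\rho_i$. Up to $O^*(\lambda)$, the call acts as follows. The first copies add $\sigma_i$. The probe lowers all entries of the bank at rate $1$, so it lasts $H+\min_i(\sigma_i+\rho_i)$. The winner's dwell adds $\kappa(\xi_{i^*i}-1)T$ to every entry, including the value $0$ for its own. The later copies add $H+m$, $\kappa T$ and $-\sigma_i-\kappa f_i$. The net effect is \eqref{eq:call}.

For large $A_4$, all these errors are at most $\vartheta$. The dwells so far therefore form the beginning of an execution with error $\vartheta$, which is regular by hypothesis. In particular, the next dwell in the ring has normalized length between $1/5$ and $O^*(1)$, and a probe is followed by the winner of its call.

\emph{Step 6: admissibility.} Since $u_t\ge1/(4\lambda)$, the next leader has $D_j\ge20W$. For large $A_4$, a memory is distant whenever its normalized ledger entry is at least $1/(8M)$ at both ends of the step. It remains to check each kind of column.

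The columns in (a) and (d) have all off-diagonal entries at least $c$, apart from the entry $-1$ of the preceding position and row $k_0$. After the two steps treated in Step 3, these memories are always rising when they are neither the leader nor the next leader.

A first tick is rising during the tick that follows it. Its entry then stays at least $H'/2$ until the last tick before its body. During that tick it decreases linearly to the value of the rule, or, for a call, to the value of the rule without the probe term. The probe term is nonpositive because $\mu_0\ge0$. So in both cases the entry stays at least $1/5$ until the body starts, and the memory is distant.

A bank memory has entry at least $H/2$, except from the start of the probe to the end of the copy of $H+m$. During that interval, a losing memory keeps an entry of at least $1/(2M)-4\kappa-O^*(\lambda)$, so it is distant. The winner is rising during the two ticks after its dwell and during the copy of $H+m$.

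Thus the next step is admissible, and the induction continues. This proves (i). Part (ii) follows from Step 4, and part (iii) from the choice of $\Lambda$. The numbers $W$ and $c$, which determine all thresholds, depend only on $M$, $A_1$ and $\vartheta$.
\end{proof}

\end{document}
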